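# BEYOND VARIANCE BOUNDS: A SHORT PROOF THAT DRAW WEIGHTS DO NOT DETERMINE GUIDANCE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free guidance can spend extra computation by averaging the gradients of $K$ local draws. The paper *Beyond More Samples* proves that the full law of the draw weights cannot tell whether this improves on plug-in guidance. Its proof bounds the errors of two estimators separately in a two-dimensional model and compares numerical constants at $K=16$. We give a one-dimensional proof that computes no estimator's bias or variance. Under one objective, almost every individual draw is more accurate than the plug-in, and so is any average of such draws. Under a second objective with the same weight law, the plug-in is exact by symmetry. The one estimate needed follows from an integration by parts. The argument covers every $K$ and every convex weighting rule, using exact posterior draws. We also give short proofs of the paper's companion results on particles and selection.

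## 1 INTRODUCTION

Training-free guidance steers a pretrained diffusion model toward an objective at sampling time. The *plug-in* guide differentiates the objective at the posterior mean (Chung et al., 2023). A more expensive guide averages gradients over random draws around that mean (Song et al., 2023; Ye et al., 2024). Each draw carries a weight, and one might hope to learn from these weights whether the averaging helps.

Earlier work has described the bias of these guides (Geyfman et al., 2026; Dandapanthula & Boffi, 2026) and the shortcomings of effective sample size (Elvira et al., 2018). Anonymous (2026), called the *source paper* below, rules out every diagnostic based on the weights alone. Its Proposition 3.4 gives two objectives with the same weight law such that averaging beats the plug-in for one and loses for the other. We take this as its main theorem: it is the first of the three new results in its main text and has the longest proof of the three. We know of no other proof of it.

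Most of that proof controls the mean squared error (MSE) of a self-normalized estimator, which is a ratio of dependent random sums. We avoid the ratio by using only that the estimator lies between the smallest and the largest draw gradient.

This note makes three contributions:

1. **A shorter proof**: one argument handles both averaging estimators, with no bias–variance decomposition, control of a random denominator, or numerical evaluation.
2. **A stronger conclusion**: the reversal holds at every budget, for every convex weighting rule, and with exact posterior draws.
3. **The companion results**: Propositions 3.5 and 3.6 of the source paper each follow from a reflection and the computation of a mean.

## 2 SETUP

### 2.1 TRAINING-FREE GUIDANCE

We use the definitions of the source paper. In a Gaussian denoising model, $x_0$ is Gaussian and $x_t=\alpha_t x_0+\sigma_t\varepsilon$, with $\varepsilon$ an independent standard normal. Write $\hat x_0(x_t)=\mathbb E[x_0\mid x_t]$. For an objective $J$ and a scale $\lambda>0$, the exact and plug-in guides are

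$$g^*=\nabla_{x_t}\log\mathbb E\big[e^{-\lambda J(x_0)}\mid x_t\big],\qquad g_{\rm plug}=-\lambda\nabla_{x_t}J(\hat x_0(x_t)).\tag{1}$$

The *gradient MSE* of a guide $\hat g$ at a fixed state is $\mathbb E\|\hat g-g^*\|^2$.

### 2.2 TEST-TIME SCALING

**Averaging ($K\times$).** The draws are $x_0^{(i)}=\hat x_0(x_t)+\sigma_{0|t}Z_i$, where $\sigma_{0|t}$ is the posterior scale and the $Z_i$ are independent standard normals, held fixed under differentiation. Draw $i$ has weight $w_i=e^{-\lambda J(x_0^{(i)})}$ and gradient $g^{(i)}=-\lambda\nabla_{x_t}J(x_0^{(i)})$. The two estimators are

$$g_K^{\rm mean}=\frac1K\sum_{i=1}^K g^{(i)},\qquad g_K^{\rm tilt}=\frac{\sum_{i=1}^K w_i\,g^{(i)}}{\sum_{i=1}^K w_i}.\tag{2}$$

Both are *convex guides*: they have the form $\sum_i a_ig^{(i)}$, where $a_i\ge0$, $\sum_i a_i=1$, and the $a_i$ may depend measurably on the draws.

**Particles ($P\times$).** Exact reweighting by a likelihood $L$ replaces a sampler's output law $q$ with the law proportional to $Lq$. The normalized effective sample size of $P$ independent outputs is $(\sum_iL(X_i))^2/(P\sum_iL(X_i)^2)$ (Kong, 1992). Its limit $(\mathbb E_qL)^2/\mathbb E_q[L^2]$ is the *asymptotic normalized ESS*.

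**Selection ($N\times$).** From $N$ independent copies of a score–utility pair $(S,U)$, best-of-$N$ returns the one with the smallest score. Kendall's $\tau$ is $\mathbb E\operatorname{sign}[(S_1-S_2)(U_1-U_2)]$.

## 3 WHAT POPULATION SUMMARIES LEAVE UNDETERMINED

**Averaging.** Proposition 3.4 of the source paper asserts the following statement with part 2 restricted to *some* $K\ge2$ and to the two guides in Equation 2.

**Proposition 3.1.** *There are a one-dimensional Gaussian denoising model with exact posterior draws, a sampling state, and smooth objectives $J_A,J_B$ such that, for every $K\ge1$:*

1. *The law of $(w_1,\dots,w_K)$ is the same for the two objectives.*
2. *Every convex guide has strictly smaller gradient MSE than the plug-in under $J_A$, and strictly larger gradient MSE under $J_B$.*

Appendix A.1 contains the proof. The normal distribution function turns a draw into an angle $\Theta$ that is uniform on $(0,\pi)$. The two objectives are $4\cos\Theta$ and $4\cos2\Theta$, which have the same law. The second is an even function of the draw, so the plug-in and the exact guidance both vanish, and sampling can only add error. The first is monotone and steepest at the posterior mean. Its draw gradients therefore lie between $0$ and $g_{\rm plug}$. The weights favor a region where it is flat, which forces $g^*\le g_{\rm plug}/2$. Every point of $(0,g_{\rm plug})$ is then closer to $g^*$ than the plug-in is.

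**Particles.** The next statement contains Proposition 3.5 of the source paper, which matches only the asymptotic ESS.

**Proposition 3.2.** *For some prior and likelihood, there are two samplers with the same weight law, and hence the same asymptotic normalized ESS, on which exact reweighting has opposite effects. It strictly reduces the distance from the output mean to the posterior mean for one sampler and strictly increases it for the other.*

Appendix A.2 contains the proof. Reflecting a sampler about the peak of a symmetric likelihood preserves its weights. It does not preserve its position relative to the posterior mean.

**Selection.** The last statement is Proposition 3.6 of the source paper.

**Proposition 3.3.** *There are two joint densities for $(S,U)$ with equal score marginals, equal utility marginals and equal Kendall's $\tau$ such that, for every $N\ge3$, the expected utility of best-of-$N$ is strictly above $\mathbb E U$ for one and strictly below $\mathbb E U$ for the other.*

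Appendix A.3 contains the proof. When the score is symmetric and the utility depends on it only through $|S|$, rank agreement is zero. Selection nevertheless favors large $|S|$.

## 4 COMPARISON OF THE PROOFS

Table 1 compares the two arguments for the main theorem.

Table 1: **What each proof of the averaging result requires.**

| | Source paper, Appendix A.2.1 | This note |
|---|---|---|
| Model | Two dimensions, posterior covariance $\mathrm{diag}(0.9,0.01)$, isotropic draws | One dimension, exact posterior draws |
| Exact guidance | A ratio of Gaussian integrals approximated at several variances | Symmetry and one integration by parts |
| Unweighted guide | Explicit bias and variance | Lies between the draw gradients |
| Weighted guide | AM–GM for the denominator, cancellation of cross terms, exponential moments, a separate lower bound | The same argument |
| Final comparison | Four numerical inequalities | The sign of a product |
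| Budgets covered | $K=16$ | All $K\ge1$ |

For particles, reflection replaces a Rényi-divergence formula and an intermediate-value argument. For selection, symmetry and the mean of a uniform minimum replace polynomial copula integrals.

## 5 CONCLUSION

The insufficiency of draw weights can be proved one draw at a time. The source paper's example relies on a mismatch between isotropic draws and an anisotropic posterior. Proposition 3.1 shows that the phenomenon needs neither anisotropy nor inexact draws. Even with a perfect posterior sampler, the weights do not determine whether averaging improves on the plug-in.

## REFERENCES

Anonymous. Beyond more samples: Test-time scaling of training-free guidance in generative models. Under review for ICLR 2027, 2026.

Hyungjin Chung, Jeongsol Kim, Michael T. McCann, Marc L. Klasky, and Jong Chul Ye. Diffusion posterior sampling for general noisy inverse problems. In *ICLR*, 2023.

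Sanjit Dandapanthula and Nicholas M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.

Víctor Elvira, Luca Martino, and Christian P. Robert. Rethinking the effective sample size. arXiv:1809.04129, 2018.

Daniel Geyfman, Felix Draxler, Jan Groeneveld, Hyunsoo Lee, Theofanis Karaletsos, and Stephan Mandt. Calibrated test-time guidance for Bayesian inference. In *ICML*, 2026. arXiv:2602.22428.

Augustine Kong. A note on importance sampling using standardized weights. Technical Report 348, Department of Statistics, University of Chicago, 1992.

Eddie Landesberg. When LLM judge scores look good but best-of-N decisions fail. arXiv:2603.12520, 2026.

Kanti V. Mardia and Peter E. Jupp. *Directional Statistics*. Wiley, 2000.

Jiaming Song, Qinsheng Zhang, Hongxu Yin, Morteza Mardani, Ming-Yu Liu, Jan Kautz, Yongxin Chen, and Arash Vahdat. Loss-guided diffusion models for plug-and-play controllable generation. In *ICML*, 2023.

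Stanisław M. Ulam and John von Neumann. On combination of stochastic and deterministic processes. *Bulletin of the American Mathematical Society*, 53:1120, 1947.

Haotian Ye, Haowei Lin, Jiaqi Han, Minkai Xu, Sheng Liu, Yitao Liang, Jianzhu Ma, James Zou, and Stefano Ermon. TFG: Unified training-free guidance for diffusion models. In *NeurIPS*, 2024.

## A THEORY

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

### A.1 AVERAGING: ONE WEIGHT LAW, OPPOSITE ORDERINGS AT EVERY BUDGET

**Proposition 3.1 (restated).** *In a one-dimensional Gaussian model with exact posterior draws, two smooth objectives can share their weight law at a fixed state while, for every $K$, every convex guide has strictly smaller MSE than the plug-in under the first and strictly larger MSE under the second.*

*Proof.* Take $x_0\sim\mathcal N(0,1)$, $x_t=(x_0+\varepsilon)/\sqrt2$ and $\lambda=1$. The posterior is $\mathcal N(x_t/\sqrt2,\,1/2)$, so the draws are $(x_t+Z_i)/\sqrt2$. Put

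$$\theta(z)=\pi\Phi(z),\qquad r_A(z)=-4\cos\theta(z),\qquad r_B(z)=-4\cos2\theta(z),$$

and define the smooth objectives $J_c(x)=-r_c(\sqrt2\,x)$ for $c\in\{A,B\}$. Then $-J_c(x_0^{(i)})=r_c(x_t+Z_i)$. At the state $x_t=0$,

$$w_i=e^{r_c(Z_i)},\qquad g^{(i)}=r_c'(Z_i),\qquad g_{\rm plug}=r_c'(0),\qquad g^*=\frac{\mathbb E[r_c'(Z)\,e^{r_c(Z)}]}{\mathbb E[e^{r_c(Z)}]}.\tag{3}$$

Since $r_c$ and $r_c'$ are bounded, differentiation under the expectation is valid and all MSEs are finite. Fix $K$ and a convex guide $\hat g$.

*The weight laws agree.* The angle $\Theta=\theta(Z)$ is uniform on $(0,\pi)$, and $2\Theta$ is uniform on $(0,2\pi)$. Cosine is symmetric about $\pi$, so $\cos\Theta$ and $\cos2\Theta$ have the same law. The draws are independent, so the two weight vectors have the same law.

*Averaging loses under $J_B$.* Since $\theta(-z)=\pi-\theta(z)$, the function $r_B$ is even and $r_B'$ is odd. Equation 3 gives $g_{\rm plug}=g^*=0$, so the plug-in has zero MSE. For $z<0$ we have $r_B'(z)=8\pi\varphi(z)\sin2\theta(z)>0$. Thus $\hat g>0$ whenever all the $Z_i$ are negative, an event of probability $2^{-K}$. Hence $\hat g$ has positive MSE.

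*Averaging wins under $J_A$.* Write $p=g_{\rm plug}=4\pi\varphi(0)$. Then

$$r_A'(z)=p\,e^{-z^2/2}\sin\theta(z)\in(0,p)\qquad\text{for }z\ne0,\tag{4}$$

so $0<\hat g<p$ almost surely. Let $\langle\cdot\rangle$ denote the mean under the probability density proportional to $e^{-4\cos\theta}$ on $(0,\pi)$. Integration by parts gives

$$\int_0^\pi 4\sin^2\theta\;e^{-4\cos\theta}\,d\theta=-\int_0^\pi\cos\theta\;e^{-4\cos\theta}\,d\theta,$$

so $\langle\sin^2\theta\rangle\le1/4$. By Equations 3 and 4 and Cauchy–Schwarz,

$$g^*\le p\,\langle\sin\theta\rangle\le p/2 .$$

Therefore, almost surely,

$$(p-g^*)^2-(\hat g-g^*)^2=(p-\hat g)\,(\hat g+p-2g^*)>0.$$

Taking expectations completes the proof. □

**Remark A.1 (Other states and dimensions).** Let $x_0\sim\mathcal N(0,I_d)$, and let $\alpha_t,\sigma_t>0$ satisfy $\alpha_t^2+\sigma_t^2=1$. The posterior is then $\mathcal N(\alpha_tx_t,\sigma_t^2I_d)$. For any state $u$, scale $\lambda>0$ and unit vector $v$, set $J_c(x)=-\lambda^{-1}r_c\big(v^\top(x-\alpha_tu)/\sigma_t\big)$. At $x_t=u$, the weights are as in Equation 3, and every gradient there is multiplied by $(\alpha_t/\sigma_t)v$. The proposition therefore holds in all these settings.

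### A.2 PARTICLES: REFLECTED SAMPLERS, OPPOSITE EFFECTS

**Proposition 3.2 (restated).** *Two samplers for one prior and likelihood can share their weight law while exact reweighting strictly reduces the error of the output mean for one and strictly increases it for the other.*

*Proof.* Take the prior $\mathcal N(0,1)$ and the likelihood $L(x)=e^{-(x-2)^2/2}$. Completing the square shows that reweighting $\mathcal N(m,1)$ by $L$ gives $\mathcal N((m+2)/2,\,1/2)$. In particular, the posterior mean is $1$.

Let the two samplers shift a prior draw by $3$ and by $1$, so their output laws are $\mathcal N(3,1)$ and $\mathcal N(1,1)$. The reflection $x\mapsto4-x$ exchanges these laws and preserves $L$. The weight laws therefore agree, and so do the values of $(\mathbb E_qL)^2/\mathbb E_q[L^2]$.

Reweighting moves the first mean from $3$ to $5/2$, which is closer to $1$. It moves the second from $1$ to $3/2$, which is farther from $1$. □

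### A.3 SELECTION: ZERO RANK AGREEMENT, OPPOSITE GAINS

**Proposition 3.3 (restated).** *Two joint densities for $(S,U)$ can share both marginals and Kendall's $\tau$ while, for every $N\ge3$, best-of-$N$ strictly raises expected utility for one and strictly lowers it for the other.*

*Proof.* Let $S$ and $\xi$ be independent and uniform on $[-1,1]$, and put

$$U_\pm=\pm\big(|S|-\tfrac12+\xi\big).$$

Each pair $(S,U_\pm)$ has a joint density. The variables $|S|-\frac12$ and $\xi$ are independent and symmetric about zero, so $U_+$ and $U_-$ have the same law and mean zero. Replacing $S$ by $-S$ preserves each joint law and reverses the sign of $\tau$. Hence $\tau=0$ for both pairs.

Let $M=\min_{i\le N}S_i$. The selected index is independent of the $\xi_i$, so the selected utility has mean $\pm(\mathbb E|M|-\frac12)$. Moreover,

$$\mathbb EM=-1+\int_{-1}^1\Big(\frac{1-s}{2}\Big)^N ds=-1+\frac{2}{N+1}.$$

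Since $M>0$ with positive probability, $\mathbb E|M|>-\mathbb EM=1-\frac2{N+1}\ge\frac12$ for every $N\ge3$. □

### A.4 RELATION TO ESTABLISHED RESULTS

The three original statements, and the plan of matching a summary while reversing an outcome, belong to the source paper. Its averaging example also uses a trigonometric objective, together with an even term whose sampled gradient is pure noise. Our $J_B$ isolates that second mechanism. Appendix A.2 keeps the source paper's prior and likelihood, and its observation that reweighting harms a sampler already centered at the posterior mean. Appendix A.3 keeps its idea of a conditional utility that is symmetric about the median score.

The equality in law of $\cos\Theta$ and $\cos2\Theta$ is the classical invariance of the arcsine law under the quadratic map (Ulam & von Neumann, 1947). The integration by parts is a standard moment identity for the von Mises distribution (Mardia & Jupp, 2000). Both are proved above, and no proof relies on a cited result. The main new step is to choose $J_A$ so that the comparison with the plug-in holds draw by draw.

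## B SCOPE AND LIMITATIONS

As in the source paper, these are existence results about unclamped guides at a fixed state, exactly reweighted means, and independent candidates. Our two objectives are related by angle doubling instead of a coordinate swap; the original statement requires neither relation. Under $J_B$, the MSEs of the two guides in Equation 2 are positive for every $K$ but tend to zero as $K\to\infty$. We do not revisit the source paper's experiments or its appendix result on terminal error (its Proposition A.5).

## C RELATED WORK

**Training-free guidance.** Geyfman et al. (2026) show that posterior-mean and Gaussian approximations are biased in general, and obtain consistent guides from true posterior draws. Dandapanthula & Boffi (2026) analyze the finite-sample bias of the tilt-weighted guide for Gaussian and Gaussian-mixture targets. They use the name "plug-in" for that Monte Carlo guide. These works study the error of a given estimator, whereas Proposition 3.1 concerns what the weights reveal about that error.

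**Population summaries.** Elvira et al. (2018) point out that the usual ESS depends on the samples only through their weights and ignores the integrand. Landesberg (2026) argues that a global correlation between scores and utilities does not identify best-of-$N$ performance. The source paper is the closest earlier work for all three propositions.
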